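# ShardGD: A Square-Root Law for Optimization in the Population Model

Claude

*Autonomous unpublished manuscript*

## Abstract

In the population model, $n$ anonymous agents with small memories interact in uniformly random pairs. PopSGD showed that such agents can optimize with linear speedup, provided that each of them stores the entire parameter vector. This proviso removes the limit on memory, which is a defining restriction of the model. In this paper, we determine the speedup available when that limit is restored.

For agents with polylogarithmically many bits, the answer is $\sqrt n$, up to logarithmic factors. We give a protocol, ShardGD, that runs gradient descent on $n$ sparse samples and up to $n$ parameters in $\widetilde O(\sqrt n)$ parallel time per iteration. It follows from a general simulation of $\sqrt n$ processors by the population. We then prove that *every* protocol needs $\widetilde\Omega(\sqrt n)$ parallel time, even for noiseless least squares with two nonzeros per equation and condition number below 14. The lower bound is unconditional, and allows arbitrary coding, identifiers and a global clock. Its proof eliminates interactions backwards in time, replacing each agent's true partner by a public sample of the population.

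## 1 Introduction

Large models are commonly *sharded*: each node stores a few parameters, and a planned communication pattern brings parameters and data together. Population protocols (Angluin et al., 2006) describe systems in which such planning is impossible, since agents do not choose whom they meet. How much parallelism can optimization extract from such a system?

Nadiradze et al. (2019) raised this question and gave a positive answer. In their PopSGD protocol, two interacting agents take stochastic gradient steps and average their models, and the speedup for strongly convex objectives is linear in $n$. However, each agent holds all $d$ parameters, whereas agents in the population literature typically hold at most polylogarithmically many bits.

To see the difficulty, give each agent one of the equations

$$x_{2j-1}=\alpha_j,\qquad x_{2j}-\beta_jx_{2j-1}=0,\qquad j=1,\dots,d/2, \tag{1.1}$$

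where $\alpha_j,\beta_j\in\{\pm1\}$ and $d=n$. The solution has $x^\star_{2j}=\alpha_j\beta_j$. We ask only that each coordinate be stored by *some* agent in the end. Agents that choose their partners finish in one round. Under random scheduling, two particular agents wait $\Theta(n)$ parallel time to meet. If both equations are first copied $\sqrt n$ times, two copies meet quickly, but the population has room to do this for only about $\sqrt n$ pairs at once.

It is not clear that this birthday argument gives the right answer in either direction. Agents might do better by exchanging encodings of many equations, and no cut of the network is narrow enough to rule this out. They might also do worse on iterative computations, since fluctuations in copy counts compound from one operation to the next. Our main result excludes both possibilities.

**Theorem 1.1.** *Let each of $n$ agents have $\log^C n$ bits, for a sufficiently large constant $C$. Consider least-squares problems with one equation per agent, at most $n$ unknowns, at most two nonzero coefficients per equation, and condition bound 14. The optimal worst-case parallel time for relative accuracy $1/n$ is $\widetilde\Theta(\sqrt n)$.*

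One processor with enough memory solves these problems in $\widetilde\Theta(n)$ time, so the optimal speedup is $\widetilde\Theta(\sqrt n)$. The upper bound extends to arbitrary circuits (Theorem 3.1), and the lower bound to polynomial amounts of memory (Theorem 4.1).

**Related Work.** Optimal or near-optimal rates for decentralized optimization are known in terms of spectral gaps (Scaman et al., 2017; Kluger et al., 2026) and link bandwidths (Tyurin, 2026). These works let every worker store the model. Lower bounds for memory-constrained optimization (Marsden et al., 2022) restrict the *total* memory, which here is large enough for the whole problem.

The classical polynomial lower bounds for population protocols concern error-free protocols with at most logarithmically many *states* (Doty and Soloveichik, 2018; Alistarh et al., 2017; 2018). Ours allows constant failure probability and superpolynomially many states. On the algorithmic side, a population can quickly simulate a sequential machine or program (Angluin et al., 2008; Kosowski and Uznański, 2018). It can also pool all its memory when time is unrestricted (Chatzigiannakis et al., 2011). We know of no earlier general simulation with polynomial speedup. The use of $\sqrt n$ copies appears in mobile routing (Neely and Modiano, 2005). There packets have prescribed destinations, whereas our lower bound lets any agent hold any answer.

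We borrow several ideas. Sampling $\sqrt n$ locations to capture what pairs can decode goes back to Katz and Trevisan (2000). Conditioning on random samples is the pinning method of Montanari (2008) and Raghavendra and Tan (2012). We also use the density-restoring partition of Göös et al. (2017) and a permanent inequality of Carlen et al. (2006). Our protocol obtains many reciprocals from one division, in the spirit of Montgomery (1987).

## 2 Preliminaries

**The Population Protocol Model.** Each agent has a state of $b\ge\log_2 n$ bits, which initially encodes its sample. At each step, two agents are drawn uniformly with replacement, and update their states by a common, possibly randomized, rule. The rule may depend on $n$ and on the problem class. *Parallel time* $T$ means $nT$ interactions. An event holds *with high probability* (w.h.p.) if it fails with probability at most $n^{-a}$, for any desired constant $a$. Tildes hide polylogarithmic factors, and $n$ is sufficiently large throughout.

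**Sharded Optimization.** The objective is $f=\frac1n\sum_i f_i$ on $\mathbb R^d$, where $d\le n$ and agent $i$ holds $f_i$. A *word* has polylogarithmically many bits. The problem is *sparse* if each $f_i$ is described by a word and involves polylogarithmically many coordinates. For least squares, the data are $O(\log n)$-bit integers. A *condition bound* $\kappa$ means that known bounds $0<\ell\le L\le\kappa\ell$ enclose the spectrum of the Hessian.

A fixed output map turns each state into a possibly empty list of pairs (coordinate, value). The population *holds* $\hat x$ if every listed pair has the form $(j,\hat x_j)$ and every nonzero coordinate is listed. Some such convention is needed, since the initial states already jointly determine $x^\star$. A protocol has *accuracy $\varepsilon$ at time $T$* if, on every instance, with probability at least $1/2$, the population then holds a vector satisfying

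$$\|\hat x-x^\star\|^2\le\varepsilon\|x^\star\|^2 .$$

## 3 The ShardGD Algorithm

ShardGD executes gradient descent as a circuit. Our circuits are layered, have fan-in and fan-out at most two, and have gates computing arbitrary functions of words. The following is an analogue of the scheduling bound of Brent (1974).

**Theorem 3.1.** *Let $1\le q\le n$. Consider a circuit of size $S\le\operatorname{poly}(n)$, depth $\Delta$ and width $\widetilde O(qn)$. Suppose each input is held, with its index, by exactly one agent, and each agent holds $\widetilde O(q)$ inputs. Then agents with $\widetilde O(q)$ bits can evaluate the circuit w.h.p. in parallel time*

$$\widetilde O\Big(\Delta+\frac{S}{q\sqrt n}\Big).$$

*Every output is then held, with its index, by some agent, and all its copies are correct.*

**Corollary 3.2.** *Anonymous agents with $\widetilde O(q)$ bits can run polynomially many iterations of fixed-point gradient descent on any sparse problem, w.h.p., in $\widetilde O(1+\sqrt n/q)$ parallel time per iteration. For least squares with condition bound $\kappa\le\operatorname{poly}(n)$, they reach accuracy $1/\operatorname{poly}(n)$ in time $\widetilde O(\kappa(1+\sqrt n/q))$.*

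**Algorithm Description.** Agents carry named *tokens*, and tokens with the same name form a *species*. A species with $xU$ tokens *represents $x$ at scale $U$*. Let $\lambda=\Theta(\log^4n)$, with a large constant, and let $G$ be the largest power of two with $\lambda G^2\le n$. Each wire is a species whose tokens carry its word. We maintain the invariant that every wire has between $0.9\lambda$ and $1.1\lambda$ tokens.

```
1  for each batch of G gates in the current layer (q batches at a time)
2      replicate the tokens of the input wires and scatter them
3      create output tokens where the two inputs of a gate collide
4      % output wire v now has x_v·λ tokens, for an unknown x_v
5      for every v, build a species representing 1/x_v
6      collide each output wire with this species
```

**Algorithm 1:** Evaluation of one layer.

**Estimating Time.** We divide the execution into *phases* of $O(\log n)$ parallel time, using the same two-choice clock as PopSGD. One phase scatters all tokens uniformly, which allows arithmetic on counts.

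**Lemma 3.3.** *Let $\lambda\le U\le n$. Given species representing $x,y\in[0,4]$ at scale $U$, the population can form $xy$ at scale $U$. W.h.p. the additive error is $O(\log n/\sqrt U)$, and the operation uses $O(\log n)$ phases and $O(\sqrt{nU})$ tokens.*

**Stabilizing the Counts.** Collisions multiply counts, so relative errors could double at every layer. No agent has room to learn the counts of all $G$ wires. Line 5 of Algorithm 1 avoids this by measuring only their *sum*, and recovering the individual reciprocals through geometric series.

**Lemma 3.4.** *Given species representing $x_1,\dots,x_G\in[2/3,3/2]$ at scale $\lambda$, the population can w.h.p. form $y_1,\dots,y_G$ at scale $\lambda$ with $|1/y_v-x_v|\le0.01$. This uses $O(\log^3n)$ phases and $O(n)$ tokens.*

The proofs are in Appendix B.

## 4 The Limit on Speedup

This section shows that no protocol improves on the square root.

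**Theorem 4.1.** *There is a constant $c>0$ such that the following holds. Let $d\le n$ be even, and distribute the equations (1.1) cyclically, one to each agent. Any protocol with $b$ bits per agent and accuracy $\varepsilon\le c/(b\log^2n)$ at time $T$ satisfies*

$$T\ \ge\ \frac{c\,d}{b^{3/2}\sqrt n\,\log^{7/2}n}-1 .$$

**Discussion.** Each block of (1.1) has a Gram matrix with eigenvalues $(3\pm\sqrt5)/2$. The multiplicities of the equations differ by a factor of at most two, so 14 is a valid condition bound. Theorem 1.1 follows by taking $d=2\lfloor n/2\rfloor$ here and $q=1$ in Corollary 3.2. Theorem 4.1 places no restriction on what intermediate states encode.

**Proof Overview.** At the end, the solution can be read off by adding up votes cast by individual agents. At the start it cannot, since no agent knows anything about $\alpha_j\beta_j$. We convert a voting rule for the configuration after a round into one for the configuration before it. Each agent imagines meeting a public sample of the population, and averages the resulting votes.

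The main difficulty is that samples from *later* rounds reveal information about the current matching, which is then no longer uniform. We show that averaging gains enough, in a convex loss, to pay for this bias up to a term linear in the information revealed. These terms add up by the chain rule.

**Notation and Preliminaries.** Put $m=d/2$, and let the blocks $X_j=(\alpha_j,\beta_j)$ be independent and uniform. A *claim* is a pair $i=(j,e)$ with $e\in\{\pm1\}$. Its truth value is $y_i=\mathbf 1[\alpha_j\beta_j=e]$. We may assume $T\le n$ and $b\le n^{1/3}$, since otherwise the theorem is trivial. Entropies are in nats.

A *merge process* is a sequence of lists $\mathcal C_0,\dots,\mathcal C_M$, each of at most $2n$ tokens with $B$-bit states, where $2^B\ge2n$. Initial tokens have distinct labels, and each depends on at most one input bit. At step $t$, a fixed rule classifies states as *hosts*, *guests* or *idle*. There are exactly $N_t\le n$ hosts and $N_t$ guests. They are matched by a fresh uniform bijection $\pi_t$, and each pair is replaced by a list of tokens determined by its two states.

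**Lemma 4.2.** *Except on an event of probability $1/n$, an execution is a mixture of merge processes with $B=O(b\log n)$ and $M=O((T+1)\log n)$. The final list consists of the agents' states and tokens with no output.*

We fix a merge process that reaches accuracy $\varepsilon$ with probability at least $1/3$, over $X$ and the matchings. We call this event *success*.

**Step 1: Public Information.** For $t<M$, set

$$\tau_t=\min\{1,\sqrt{B/N_t}\},\qquad K_t=2\lceil C\log n/\tau_t\rceil ,$$

for a large constant $C$. Draw two independent samples from $\mathcal C_t$, each of $K_t$ hosts and $K_t$ guests, uniformly with replacement. Let $P_t$ list their states.

A final state *declares* $(j,e)$ if it lists coordinate $2j$ with a value of sign $e$. Let $P_M$ record whether success occurs and, if so, which false claims are declared. On success there are at most $2\varepsilon m$ of these. Hence

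$$\mathcal H:=\sum_{t=0}^M H(P_t)=O\big((\varepsilon m+M\sqrt{Bn})\log n\big). \tag{4.1}$$

**Lemma 4.3.** *There are variables $R_M,\dots,R_0$ and sets $[m]\supseteq F_M\supseteq\dots\supseteq F_0$, where $R_t$ determines $R_{t+1}$, $P_t$, $F_t$ and every $X_j$ with $j\notin F_t$, such that:*

1. *$\Pr[X_J=x\mid R_t]\le0.3^{|J|}$ for all $J\subseteq F_t$ and all $x$;*
2. *$\mathbb E[m-|F_0|]\le6(\mathcal H+M+1)$;*
3. *the quantities $I_t=I(\pi_t;R_{t+1}\mid X,\pi_{<t})$ satisfy $\sum_tI_t\le\mathcal H$.*

*Moreover, $R_t$ is a function of $X,P_t,\dots,P_M$.*

A claim $(j,e)$ is *free* at time $t$ if $j\in F_t$. For a random list of states, let $\#s$ be the multiplicity of $s$. We say that $s$ *predicts* a free claim $i$, given $R_t$, if

$$\mathbb E[y_i\,\#s\mid R_t]>99\,\mathbb E[(1-y_i)\,\#s\mid R_t].$$

**Lemma 4.4.** *Put $D=12B$. In any random list of at most $2n$ states of $2B$ bits, the expected number of entries predicting more than $D$ claims is at most $1/m$.*

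**Step 2: Removing One Matching.** Let $\varphi(x)=(1-x)_+^2$. On $[0,\infty)$ it is convex, nonincreasing and 2-Lipschitz. For an $N\times N$ matrix $g$, let $g^\circ$ be obtained by subtracting the row and column means and adding back the overall mean, as in Hoeffding (1951). Define

$$S(g)=\sum_ug(u,\pi(u)),\qquad \mu(g)=\frac1N\sum_{u,v}g(u,v),\qquad \sigma^2(g)=\frac1N\sum_{u,v}g^\circ(u,v)^2 .$$

The function $\sigma$ is a seminorm, and $\sigma^2\le\mu$ when the entries lie in $[0,1]$. For a matrix $g_i$, we write $S_i,\mu_i,\sigma_i^2$.

**Lemma 4.5.** *Let the matrices $g_i$ have entries in $[0,1]$, with each position nonzero in at most $D$ of them. Let $\pi$ have a law at relative entropy $\mathcal K$ from uniform. For all $c_i\in[-2,2]$ and $x_i\ge0$,*

$$\mathbb E\sum_ic_i(S_i-\mu_i)\le\frac1{600}\sum_i|c_i|\sigma_i^2+O(D\mathcal K), \tag{4.2}$$

$$\sum_i\varphi\Big(x_i+\mu_i-\frac{\sigma_i^2}{100}\Big)\le\mathbb E\sum_i\varphi(x_i+S_i)+O(D\mathcal K). \tag{4.3}$$

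The next lemma approximates these corrected means by a sum over single tokens.

**Lemma 4.6.** *Fix a host-by-guest matrix $g$ with entries in $[0,1]$, and draw the two samples of Step 1. There is a rule assigning to each host or guest $z$ numbers $w'(z)\in[0,1]$ and $\xi(z)\in[0,\tau]$, using only the entries of $g$ among $z$ and the sampled tokens. Both vanish if $g=0$. Their sums $W'$ and $\Xi$ satisfy, for all $x\ge0$ and an absolute constant $C_1$,*

$$\mathbb EW'\le\mu-\frac{\sigma^2}{600}-\frac{\mathbb E\,\Xi}8+\frac1n, \tag{4.4}$$

$$\mathbb E\varphi(x+W')\le\varphi\Big(x+\mu-\frac{\sigma^2}{100}\Big)+C_1\mathbb E\min\{B,\Xi\}+\frac1n. \tag{4.5}$$

**Step 3: The Potential.** A *weighting* at time $t$ is a family of functions $w_i(R_t,s)\in[0,1]$ that vanish unless $i$ is free. Write $W_i=\sum_{s\in\mathcal C_t}w_i(R_t,s)$, and let $C_0=\max\{198,792C_1\}$. The potential is the least achievable loss

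$$\Phi_t=\min_w\ \mathbb E\sum_i\big[y_i\,\varphi(W_i)+C_0(1-y_i)W_i\big].$$

**Lemma 4.7.** *We have $\Phi_0=m$ and, for $t<M$,*

$$\Phi_t\le\Phi_{t+1}+O(B)\big(I_t+\mathbb E|F_{t+1}\setminus F_t|+\sqrt{Bn}\big).$$

To finish the proof of Theorem 4.1, consider the following weighting at time $M$. On success, a state gives weight 1 to each free claim that it declares and that $P_M$ does not mark as false. All other weights are zero. False claims receive no weight, and on success at least $(1-2\varepsilon)m$ true claims are declared. Therefore

$$\Phi_M\le m-\tfrac13(1-2\varepsilon)m+\mathbb E[m-|F_M|].$$

Summing Lemma 4.7, and using Lemma 4.3 and (4.1), gives

$$\tfrac13(1-2\varepsilon)m\le O\big(\varepsilon mB\log n+MB^{3/2}\sqrt n\log n\big).$$

For small $c$, the first term on the right is absorbed by the left side. Substituting the values of $B$ and $M$ proves the theorem. $\square$

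## 5 Extensions

**Clocks, Identifiers and Synchronous Gossip.** The proof of Lemma 4.2 allows agents to have identifiers and the update rule to depend on the step number. It also applies when each round is a uniform perfect matching: take one round as a window, with components of size two. The lower bound therefore comes from random scheduling and small memory alone.

**Constant Accuracy.** If each coordinate must be listed at most once, Theorem 4.1 holds for a small absolute constant $\varepsilon$. Let $P_M$ record only whether success occurs, which removes the term $\varepsilon m$ from (4.1). On success, false declarations add at most $2C_0\varepsilon m$ to the loss. The same calculation applies with $1-2\varepsilon-2C_0\varepsilon$ in place of $1-2\varepsilon$.

**The Memory Needed for Linear Speedup.** Taking $q=\sqrt n$ in Corollary 3.2 gives polylogarithmic time per iteration. Thus $\widetilde O(\sqrt n)$ bits per agent suffice to train $n$ parameters with linear speedup, up to logarithms. By Theorem 4.1, $\widetilde\Omega(n^{1/3})$ bits are necessary.

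## 6 Discussion and Future Work

A population of $n$ agents with polylogarithmic memory can do the work of about $\sqrt n$ processors, and for sparse optimization it can do no more in the worst case. Two questions remain open. First, our bounds depend on memory as $1/b$ and $1/b^{3/2}$, so they do not match when $b$ is polynomial in $n$. Second, our protocol knows $n$ and carries large logarithmic factors. We do not know whether agents with $O(\log n)$ bits, or with no knowledge of $n$, can achieve the same speedup.

## A Summary of Results

| Bits per agent | Upper bound | Lower bound |
|---|---|---|
| $\log^Cn$ | $\widetilde O(\sqrt n)$ | $\widetilde\Omega(\sqrt n)$ |
| $\log^Cn\le b\le n^{1/3}/\log^Cn$ | $\widetilde O(\sqrt n/b)$ | $\widetilde\Omega(\sqrt n/b^{3/2})$ |
| $\sqrt n\log^Cn$ | $\widetilde O(1)$ | trivial |

Table 1: **Parallel time for the problems of Theorem 1.1.**

## B Complete Correctness Argument for ShardGD

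**Phases.** Each agent keeps a counter $V$, and each interaction increments the smaller of the two counters. Peres et al. (2015) bound the exponential potential of this process. As in Lemma 4.2 of Nadiradze et al. (2019), their bound gives w.h.p. $|V-t/n|\le c'\log n$ for all agents and all steps $t\le\operatorname{poly}(n)$. An agent's phase is $\lfloor V/(C'\log n)\rfloor$, where $C'\gg c'$. Each phase thus contains a deterministic interval of $\Omega(C'n\log n)$ steps during which all agents are in that phase.

When two agents in the same phase interact, each of their tokens chooses one of the two by an independent fair coin. Agents in different phases update only their clocks. An agent performs its local operations when its phase increases. The result is the same as running the phases one after another.

Given the schedule, tokens move independently within a phase, according to a product of pairwise averaging matrices. One random averaging step multiplies the expected squared distance of a vector from its mean by $1-1/n$. By Markov's inequality, w.h.p. the product over each common interval has all entries within $n^{-a}$ of $1/n$, for any desired constant $a$. The other factors are doubly stochastic and preserve this property. Up to an inverse-polynomial error probability, we may therefore treat positions at the end of a phase as independent and uniform.

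The same estimate lets all agents learn an exact token count in one phase. They average their local counts to $O(\log n)$ bits, multiply by $n$, and round.

**Proof of Lemma 3.3.** Choose a power of two $r$ with $n/U\le r^2<4n/U$. Replicate every token $r$ times, doubling once per phase, and scatter. Each species now has $O(\sqrt{nU})=O(n)$ tokens, hence $O(\log n)$ per agent w.h.p. Every co-located pair, one token from each species, creates an output token with probability $n/(r^2U)$.

Condition on the positions of the first species. Each of the $ryU$ tokens of the second species independently creates $O(\log n)$ outputs, with mean $x/r$. The total has mean $xyU$ and variance $O(U\log n)$. Bernstein's inequality bounds the deviation by $O(\sqrt U\log n)$ w.h.p. $\square$

We also use some simpler operations. Copying a species, adding two by renaming, and doubling the scale are exact. Thinning by a constant factor has error $O(\log n/\sqrt U)$ w.h.p. So does creating a commonly known number $x\le4$, where each agent creates $xU/n$ tokens with randomized rounding.

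**Proof of Lemma 3.4.** Place the $x_v$ at the leaves of a complete binary tree. For a node $v$, let $|v|$ be its number of leaves and $x_v$ their average. Work at node $v$ at scale $U_v=\lambda|v|^2\le n$. Each operation there has error $O(\nu_v)$, where $\nu_v=\log n/(\sqrt\lambda\,|v|)$. The union of copies of the leaves represents $x_v$ at scale $\lambda|v|$, and doubling brings it exactly to scale $U_v$.

We build $y_v\approx1/x_v$ from the root down. Write $e_v=|1/y_v-x_v|$. At the root, all agents count the tokens and create the reciprocal directly, so $e_v=O(\nu_v)$.

Now let $v$ have parent $p$ and sibling $v'$, and assume $e_p\le0.01$. Thin a copy of $y_p$ by a factor of 8, which gives $y_p/2$ at scale $U_v$. Form $\gamma=x_{v'}y_p/2$. Since $2x_p=x_v+x_{v'}$, its ideal value is at most

$$\frac{x_{v'}}{x_v+x_{v'}-0.02}<0.7 .$$

Iterate $z\leftarrow y_p/2+\gamma z$ for $O(\log n)$ rounds from $z=0$, and call the result $y_v$. All values stay below 4 and the iteration is a contraction, so

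$$y_v=\frac{y_p/2}{1-x_{v'}y_p/2}+O(\nu_v).$$

This is bounded away from zero. Thus $1/y_v=2/y_p-x_{v'}+O(\nu_v)$, and $e_v\le2e_p+O(\nu_v)$. Equivalently,

$$|v|e_v\le|p|e_p+O(\log n/\sqrt\lambda).$$

Summing along the path from the root gives $|v|e_v=O(\log^2n/\sqrt\lambda)\le0.01$, which closes the induction.

Each level takes $O(\log^2n)$ phases and $(G/|v|)\cdot O(\sqrt{nU_v})=O(G\sqrt{n\lambda})=O(n)$ tokens. Intermediate species are discarded after use. $\square$

**Proof of Theorem 3.1.** The holder of each input creates $\lambda$ tokens for it. To evaluate a gate, apply Lemma 3.3 at scale $\lambda$ to copies of its two input species, writing the gate's value on the output tokens. A unary gate uses two copies of its input. By the invariant, the output represents some $x_v\in[2/3,3/2]$.

Pad the batch with dummy species representing 1, apply Lemma 3.4, and multiply each $x_v$ by $y_v$, retaining the word. Since $x_vy_v\in[0.98,1.02]$, the invariant is restored. A layer is discarded once the next is complete. A batch takes $O(\log^4n)$ time and handles $G=\Theta(\sqrt n/\log^2n)$ gates. Running $q$ batches at once gives the time bound.

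For memory, note that there are $\widetilde O(qn)$ tokens, so w.h.p. each agent ends each phase with $\widetilde O(q)$ of them. Local operations increase this by at most a polylogarithmic factor. During a phase, condition on the schedule and the starting positions. An agent's load is then a sum of independent indicators. By double stochasticity, its mean is at most the largest starting load. Chernoff's inequality and a union bound over polynomially many steps complete the proof. $\square$

**Proof of Corollary 3.2.** We first index the samples. Agents draw random $O(\log n)$-bit tags and spread the maximum for one phase, which elects a leader w.h.p. By repeated doubling, the leader generates $\Theta(n\log n)$ consecutively numbered slots. After scattering, each agent holds between 1 and $O(\log n)$ slots. It writes its sample in one and a blank in the others.

One iteration proceeds as follows:

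1. Sort the parameters together with the samples' requests, by coordinate.
2. Copy each parameter to its requests by a segmented prefix operation.
3. Sort by sample, and compute the sample gradients.
4. Sort their entries together with the parameters, sum each segment, and update.

Using sorting networks (Batcher, 1968), this is a circuit of size $\widetilde O(n)$ and polylogarithmic depth. Theorem 3.1 gives the first statement.

For least squares, step size $1/L$ contracts the error by a factor $1-1/\kappa$. Since the data are integers, either $\|x^\star\|\ge1/\operatorname{poly}(n)$, or $x^\star=0$ and the iterates started at zero stay there. Hence $O(\kappa\log n)$ iterations with $O(\log n)$-bit precision suffice. $\square$

## C Complete Argument for the Lower Bound

**Proof of Lemma 4.2.** Split the execution into windows of $\lfloor n/8\rfloor$ interactions, the last possibly shorter. Generate each window by drawing uniform pairs of *slots* in $[n]$, and independently assigning agents to slots by a uniform bijection. This gives the correct law.

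A union bound over spanning trees shows that the slot graph of a window has a component of size at least $k$ with probability at most

$$\binom nk k^{k-2}(4n)^{-(k-1)}\le4n(e/4)^k .$$

So, with probability at least $1-1/n$, all components in all windows have size at most $k=O(\log n)$. Fix such slot sequences. Also fix the protocol's coins, both the initial ones and those of each interaction. Number the slots of each component $1,2,\dots$, and call these numbers *ranks*.

We generate the assignment of agents to slots in at most $k$ merge steps. Keep $n$ permanent tokens naming the slots. The first step matches agents with these tokens. An agent records the rank of its slot and, if the rank is 1, starts a group for that component.

For $r=2,\dots,k$, the hosts are the groups whose component has at least $r$ slots, and the guests are the agents of rank $r$. A matched guest joins its host. The step that completes a group also performs its interactions in order and splits it into agents, which stay idle until the next window. The resulting assignment is uniform, and a group has $O(kb)$ bits. $\square$

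**Proof of Lemma 4.3.** Start with $R_{M+1}$ trivial and $F_{M+1}=[m]$. Condition on $(R_{t+1},P_t)$, and partition the support of $X$ as follows. While the remaining set $\mathcal X$ is nonempty, choose a maximal $J\subseteq F_{t+1}$, possibly empty, for which some $x$ has

$$\Pr[X_J=x\mid X\in\mathcal X]\ge0.3^{|J|}.$$

Remove $\mathcal X\cap\{X_J=x\}$ as the next part. Let $Y_t$ be the index of the part containing $X$, and $J_t$ its set. Put $R_t=(R_{t+1},P_t,Y_t)$ and $F_t=F_{t+1}\setminus J_t$. Maximality gives statement 1.

Under the same conditioning, part $k$ with set $J$ has probability at least $0.3^{|J|}\Pr[Y_t\ge k]$. Also,

$$-\sum_k\Pr[Y_t=k]\ln\Pr[Y_t\ge k]\le-\int_0^1\ln u\,du=1 .$$

Thus $H(Y_t\mid R_{t+1},P_t)\le\ln(10/3)\,\mathbb E|J_t|+1$. Write $\bar f=\mathbb E[m-|F_0|]$. Since $R_0$ determines all blocks outside $F_0$,

$$\bar f\ln4\le I(X;R_0)\le H(R_0)\le\mathcal H+\bar f\ln(10/3)+M+1 .$$

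As $1/\ln1.2<6$, this gives statement 2.

Finally, $R_{t+1}$ is a function of $X$ and $P=(P_0,\dots,P_M)$. Hence $\sum_tI_t\le\sum_tI(\pi_t;P\mid X,\pi_{<t})\le H(P)\le\mathcal H$. $\square$

**Proof of Lemma 4.4.** Condition on $R_t$, and suppose $s$ predicts $k>D$ claims. These concern distinct free blocks. Under the law weighted by $\#s$, the expected number of false claims among them is below $k/100$. Let $\mathcal E$ be the event that fewer than $k/50$ are false. Markov's inequality gives

$$\mathbb E[\#s]\le2\,\mathbb E[\#s\,\mathbf 1_{\mathcal E}]\le4n\Pr[\mathcal E].$$

By Lemma 4.3, any $k'$ of these claims are all true with probability at most $0.6^{k'}$. There are at most $2^{0.15k}$ subsets of size below $k/50$, so

$$\Pr[\mathcal E]\le2^{0.15k}\,0.6^{0.98k}\le2^{-k/2}\le2^{-6B}.$$

Summing over the $2^{2B}$ states gives $4n2^{-4B}\le1/m$. $\square$

**Proof of Lemma 4.5.** The case $N=1$ is trivial, so let $N\ge2$. We use the variational inequality

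$$\mathbb E_Q\psi\le\mathrm{KL}(Q\|P)+\ln\mathbb E_Pe^\psi. \tag{C.1}$$

Carlen et al. (2006) prove that, for a uniform permutation and nonnegative functions $f_u$,

$$\mathbb E\prod_uf_u(\pi(u))\le\prod_u\Big(\frac1N\sum_vf_u(v)^2\Big)^{1/2}.$$

Let $\mathcal K_u$ be the relative entropy of $\pi(u)$ from uniform. Take $f_u(v)=\sqrt{N\Pr[\pi(u)=v]}$ and $\psi=\sum_u\ln f_u(\pi(u))$ in (C.1). This gives

$$\sum_u\mathcal K_u\le2\mathcal K. \tag{C.2}$$

Apply (C.2) again conditionally on $\pi(u)$, and use the chain rule. The relative entropy of $(\pi(u),\pi(u'))$ from a uniform pair of distinct elements, averaged over $u\ne u'$, is then at most

$$2\mathcal K/N+2\mathcal K/(N-1)\le6\mathcal K/N. \tag{C.3}$$

Define $\delta_i=g_i(u,v)+g_i(u',v')-g_i(u,v')-g_i(u',v)$. At most $4D$ of the $\delta_i$ are nonzero. For independent uniform $u,u',v,v'$, the mean of $\delta_i^2$ is $4\sigma_i^2/N$.

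*Inequality (4.2).* Let $g=\sum_ic_ig_i$. Cauchy–Schwarz applied to the nonzero $\delta_i$ gives $\sigma^2(g)\le8D\sum_i|c_i|\sigma_i^2$. We have $S(g)-\mu(g)=\sum_ug^\circ(u,\pi(u))$. Each row of $g^\circ$ has mean zero, and $|g^\circ|\le8D$.

Apply (C.1) to $\theta g^\circ(u,\cdot)$ with $\theta=1/(4800D)$, using $e^z\le1+z+z^2$ for $|z|\le1$. Summing over $u$ with (C.2) bounds the expectation by $\theta\sigma^2(g)+2\mathcal K/\theta$, which proves (4.2).

*Inequality (4.3).* We first show that, for $0\le z\le\min\{1,a\}$,

$$\frac{\varphi(a+z)+\varphi(a-z)}2\ge\varphi\Big(a-\frac{z^2}8\Big)+\frac{(\varphi(a-z)-\varphi(a+z))^2}{64}. \tag{C.4}$$

If $a\le1$, the left side is at least $\varphi(a)+z^2/2$. By the Lipschitz bound, the terms on the right are at most $\varphi(a)+z^2/4$ and $z^2/4$. If $a>1$, put $r=(1-a+z)_+\le1$. The left side equals $r^2/2$, and each term on the right is at most $r^2/64$.

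Pair up the rows uniformly at random, independently of $\pi$, leaving one out if $N$ is odd. Condition on this pairing and on the unordered image of each pair. What remains is one orientation bit per pair. Pair $p$ contributes $a_{ip}\pm z_{ip}$ to $S_i$, where $z_{ip}=|\delta_i|/2\le\min\{1,a_{ip}\}$.

Replace these contributions by $a_{ip}-z_{ip}^2/8\ge0$, one pair at a time, from last to first. Given the earlier bits, suppose the current bit has probabilities $(1\pm\zeta)/2$. Let $\Delta_i$ be the difference between the two possible values of the $i$th loss term. By (C.4), the replacement increases the expected total by at most

$$\sum_i\Big(\frac{|\zeta\Delta_i|}2-\frac{\Delta_i^2}{64}\Big)\le4D\cdot4\zeta^2 .$$

By Pinsker's inequality and the chain rule, the expected sum of $\zeta^2$ over all pairs is at most $2\mathcal K$. Therefore

$$\mathbb E\sum_i\varphi(x_i+\bar S_i-Z_i/8)\le\mathbb E\sum_i\varphi(x_i+S_i)+32D\mathcal K. \tag{C.5}$$

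Here $Z_i=\sum_pz_{ip}^2$, and $\bar S_i$ is the average of $S_i$ at $\pi$ and at $\pi$ with all bits flipped.

Put $c_i=-\varphi'(x_i+\mu_i-\sigma_i^2/100)\in[0,2]$. By convexity and (C.5), it suffices to show

$$\mathbb E\sum_ic_i\Big(\bar S_i-\mu_i-\frac{Z_i}8+\frac{\sigma_i^2}{100}\Big)\le O(D\mathcal K). \tag{C.6}$$

For each pairing, flipping all bits preserves the relative entropy from uniform. So (4.2) also holds for $\bar S_i$.

Next, $\Psi=\sum_ic_i\delta_i^2/4$ lies in $[0,8D]$. Using $e^{-z}\le1-z/2$ on $[0,1]$, inequality (C.1) gives $\mathbb E_Q\Psi\ge\frac12\mathbb E_P\Psi-8D\,\mathrm{KL}(Q\|P)$. For uniform distinct rows and distinct columns, the mean of $\Psi$ is at least $\sum_ic_i\sigma_i^2/N$, since $\delta_i$ vanishes when indices coincide. There are $\lfloor N/2\rfloor\ge N/3$ pairs, so (C.3) yields

$$\mathbb E\sum_ic_iZ_i\ge\frac16\sum_ic_i\sigma_i^2-24D\mathcal K .$$

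Since $\frac1{600}+\frac1{100}<\frac1{48}$, inequality (C.6) follows. $\square$

**Proof of Lemma 4.6.** We use one elementary fact. If $Y$ is a sum of independent variables $Y_k\in[0,a]$, then $\min\{Y,a\}\ge a(1-\prod_k(1-Y_k/a))$. Hence

$$\mathbb E\min\{Y,a\}\ge a(1-e^{-\mathbb EY/a})\ge\tfrac12\min\{\mathbb EY,a\}. \tag{C.7}$$

Our parameters satisfy $1\le\tau^2N\le B$ and $2/K\le\tau$.

*The rule.* Call a host *heavy* if the average of its row over the first guest sample is at least $\tau$, and *light* otherwise. Classify guests symmetrically. By Chernoff's inequality, w.h.p. all heavy tokens have true mean at least $\tau/2$, and all light tokens have true mean at most $2\tau$. Fix such a first sample. All quantities below are polynomially bounded, so exceptional events are covered by the terms $1/n$.

Split $g=g^{hl}+g^{lh}+g^{hh}+g^{ll}$ by the types of host and guest, and write $\mu^{hh}=\mu(g^{hh})$ and $\mu^{ll}=\mu(g^{ll})$. Let there be $h_1$ heavy hosts and $h_2$ heavy guests. Put

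$$h=h_1+h_2,\qquad\Theta=\mu^{ll}+\tau h,\qquad\eta=1/200 .$$

Divide the second guest sample into $K/2$ pairs $(v,v')$. For a heavy host $u$, let $\rho(u)$ be the average over these pairs of

$$\frac{g^{hl}(u,v)+g^{hl}(u,v')}2-\frac\eta2\big(g^{hl}(u,v)-g^{hl}(u,v')\big)^2\ \in[0,1].$$

Its expectation is the mean of row $u$ of $g^{hl}$, minus $\eta$ times that row's variance. Define $\rho$ for heavy guests symmetrically, using $g^{lh}$. Let $V$ be the sum of all these row and column variances, and let $Y=\sum\rho$. Then

$$\mathbb EY=\mu-\mu^{ll}-\mu^{hh}-\eta V. \tag{C.8}$$

For heavy tokens, set $w'=(\rho-\tau)_+$ and $\xi=\tau$. For light tokens, set $w'=0$. For a light host $u$, set $\xi(u)=\min\{\tau,\hat g(u)/4\}$, where $\hat g(u)$ is the average of $g^{ll}(u,\cdot)$ over the second sample. For light guests, set $\xi=0$.

*Comparing $\Xi$ and $\Theta$.* Clearly $\mathbb E\,\Xi\le\Theta$. Light rows have mean at most $2\tau$, so w.h.p. no truncation occurs in $\xi$. Without truncation, $\Xi$ has mean at least $\Theta/4$. It consists of $h$ terms equal to $\tau$ and one independent term per sampled guest. Light columns have sum at most $2\tau N$, so each guest's term is at most $2\tau N/(4K)\le B$. By (C.7), up to a negligible error,

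$$\mathbb E\min\{B,\Xi\}\ge\tfrac18\min\{1,\Theta\}. \tag{C.9}$$

*Inequality (4.4).* For a heavy host $u$, let $r$ and $r'$ be its row means in $g^{hl}$ and $g^{hh}$. Then $r+r'\ge\tau/2$ and $\mathbb E\rho(u)\ge r/2$. By (C.7),

$$\mathbb E\min\{\rho(u),\tau\}\ge\tfrac14\min\{r,\tau\}\ge\tau/8-r'/4 .$$

The same holds for heavy guests. Subtracting these bounds from (C.8) gives

$$\mathbb EW'\le\mu-\mu^{ll}-\tfrac12\mu^{hh}-\eta V-\tfrac18\tau h\le\mu-\eta(V+\mu^{ll}+\mu^{hh})-\tfrac18\Theta .$$

Centering is an orthogonal projection, so $\sigma^2(g^{hl})+\sigma^2(g^{lh})\le V$. The triangle inequality then gives $\sigma^2\le3(V+\mu^{ll}+\mu^{hh})$, which proves (4.4).

*Inequality (4.5).* By (C.9), it suffices to prove the bound with error $O(\min\{1,\Theta\})$. Since $\varphi\le1$, we may assume $\Theta\le1$. Then

$$\mu^{hh}\le h^2/N\le(\tau h)^2\le\Theta .$$

Let $A_1$ be $g^{hl}$ with its rows centered, and let $A_2$ be $g^{lh}$ with its columns centered. Their entries lie in $[-1,1]$, and they are supported on $h_1$ rows and $h_2$ columns respectively. Use the inner product $\langle A,A'\rangle=\frac1N\sum_{u,v} A(u,v)A'(u,v)$, so that $V=\|A_1\|^2+\|A_2\|^2$.

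Centering $A_1$ and $A_2$ in the other direction lowers their squared norms by at most $h_1^2/N$ and $h_2^2/N$. The two centering projections commute, so $\langle A_1^\circ,A_2^\circ\rangle=\langle A_1,A_2\rangle$, which is at most $h_1h_2/N$ in absolute value. Thus

$$V\le\sigma^2(g^{hl}+g^{lh})+h^2/N\le2\sigma^2+2(\mu^{ll}+\mu^{hh})+\Theta\le2\sigma^2+5\Theta .$$

By (C.8), $\mathbb EY\ge\mu-\sigma^2/100-O(\Theta)$.

The variable $Y$ is a sum of independent terms, one per sampled pair, each in $[0,2h/K]\subseteq[0,\Theta]$. Hence $\operatorname{Var}Y\le\Theta\,\mathbb EY$. If $\mathbb EY\le2$, then $\mathbb E\varphi(x+Y)\le\varphi(x+\mathbb EY)+2\Theta$, because $\varphi'$ is 2-Lipschitz. If $\mathbb EY>2$, Chebyshev's inequality gives $\mathbb E\varphi(x+Y)\le\Pr[Y<1]\le2\Theta$.

Finally, $W'\ge Y-\tau h\ge Y-\Theta$. Monotonicity and the Lipschitz bound for $\varphi$ give (4.5). $\square$

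**Proof of Lemma 4.7.** Setting $w_i(R_t,s)$ to zero whenever $s$ does not predict $i$ never increases the loss. Indeed, given $R_t$, each unit of weight removed changes the loss by at most

$$2\,\mathbb E[y_i\,\#s\mid R_t]-C_0\,\mathbb E[(1-y_i)\,\#s\mid R_t]\le0 .$$

We call this operation *pruning*.

*The initial value.* Condition on $R_0$, and fix a free claim. The presence of a given initial state reveals at most one input bit. If it reveals no bit of a free block, the claim is true with probability at most $0.6$.

Otherwise, the revealed value has probability at least $0.4$. Jointly with the claim, it has probability at most $0.3$ if the blocks coincide, and at most $4\cdot0.3^2=0.36$ if they differ. The conditional probability of the claim is thus at most $0.9$. No initial state predicts anything, so pruning gives $\Phi_0=m$.

*Weights on pairs.* Take an optimal weighting at time $t+1$. For a host state $s$ and a guest state $s'$, let $g_i(s,s')$ be the total weight of the tokens they produce, capped at 1. Capping does not increase the loss.

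Prune these weights with respect to the list of matched pairs and $R_{t+1}$. Then set them to zero on pair states that predict more than $D$ claims. By Lemma 4.4, this costs at most 1. Each pair state now has at most $D$ nonzero weights. Let $x_i$ be the total weight of the idle tokens. Then

$$\mathbb E\sum_i\big[y_i\varphi(x_i+S_i)+C_0(1-y_i)(x_i+S_i)\big]\le\Phi_{t+1}+1. \tag{C.10}$$

*Weights on single tokens.* Condition on $X$, $\pi_{<t}$ and $R_{t+1}$. This fixes the $y_i$, the $x_i$ and the matrices $g_i$. The relative entropy of $\pi_t$ from uniform has expectation $I_t$. The samples defining $P_t$ remain independent and uniform.

Apply Lemma 4.6 to each $g_i$, and keep the weights of idle tokens. The new weights, and the numbers $\xi_i$, are functions of $R_t$ and a token's state. Set the weights to zero on claims that are no longer free. This costs at most $f_t:=\mathbb E|F_{t+1}\setminus F_t|$.

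For true claims, combine (4.5) with (4.3). For false claims, combine (4.4) with (4.2), taking $c_i=-1$. Together with (C.10), this gives

$$\Phi_t\le\Phi_{t+1}+O(1+DI_t+f_t)+C_1\mathbb E\sum_iy_i\min\{B,\Xi_i\}-\frac{C_0}8\,\mathbb E\sum_i(1-y_i)\Xi_i. \tag{C.11}$$

It remains to bound the first sum. Claims outside $F_{t+1}$ have $\Xi_i=0$, and claims in $F_{t+1}\setminus F_t$ contribute at most $Bf_t$. For the remaining claims, consider the list of hosts and guests of $\mathcal C_t$, and condition on $R_t$ alone.

States that do not predict $i$ contribute to $\mathbb E[y_i\Xi_i]$ at most 99 times their contribution to $\mathbb E[(1-y_i)\Xi_i]$. By Lemma 4.4, the expected number of pairs (token, predicted claim) is at most $2N_tD+1$. Each of these contributes at most $\tau_t$. Therefore

$$\mathbb E\sum_iy_i\min\{B,\Xi_i\}\le Bf_t+\tau_t(2N_tD+1)+99\,\mathbb E\sum_i(1-y_i)\Xi_i .$$

Since $C_0/8\ge99C_1$, the last term is cancelled in (C.11). The bounds $D=12B$ and $\tau_tN_t\le\sqrt{Bn}$ complete the proof. $\square$
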